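\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}[section]
\numberwithin{equation}{section}

\newcommand{\arb}{\alpha_n^{\mathrm{rb}}}
\newcommand{\brb}{\beta_n^{\mathrm{rb}}}
\newcommand{\Erb}{E_{\mathrm{rb}}}
\newcommand{\KL}{D_{\mathrm{KL}}}

\title{A Counting Proof of the Boundary for\\ Robust Detection of LLM-Generated Text}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Li, Chakraborty and Tewari that
locates the exact boundary for detecting LLM-generated text under
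history-dependent Huber contamination. Contamination at level $\epsilon$
cannot push a next-token probability below $1-\epsilon$ times its clean
value, so we declare a text human when some transition occurs too rarely.
A deterministic count shows that every other text visits each history a
linear number of times. Both error bounds then follow from one martingale
tail inequality, whose short proof is included. The argument needs no
stationary distribution, mixing estimate, information projection, or
covering of the human class. It proves the theorem in full, and also shows
that both errors decay exponentially and that aperiodicity can be dropped.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

The output of a large language model (LLM) is often edited before a
detector sees it. How much editing can detection survive?
\citet[Theorem~3.1]{li2026} answer this question for Markov sources, when
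an adaptive adversary controls a fraction $\epsilon$ of each next-token
distribution. Their main theorem says that reliable detection is possible
exactly when $D_0>-\log(1-\epsilon)$, where $D_0$ measures the separation
of the machine from a class of human writers.

The substantial half of the theorem is the existence of a good test.
Their proof first establishes geometric ergodicity and a law of large
numbers, uniformly over the human class (their Lemma~A.1). It then solves
a Kullback--Leibler projection problem to obtain clipped scores
(Lemma~B.2), and uses continuity of stationary means to select finitely
many human representatives (Lemma~B.3). Two different martingale
arguments finish the two error bounds. We know of no other earlier proof.

We remove the need for all three lemmas by changing the test. Under
contamination, each transition probability stays above a known floor,
while each human source falls below that floor somewhere. Our test
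compares the transition counts with the floor. The one difficulty is that
a human text might seldom visit the history at which it would give itself
away. The test itself rules this out: if all counts respect the floor,
then the successors of a frequent history are frequent, and so every
history is frequent. This is a fact about strings. The long-run behavior
of the human source never has to be analyzed.

Section~\ref{sec:boundary} states the theorem and the test, and
Appendix~\ref{app:boundary} proves the theorem from first principles in
about a page. Section~\ref{sec:clipping} is a supplement, which recovers
clipped likelihood-ratio tests from the same counts.

\subsection{Related Work}

\paragraph{Detection limits and robust testing.}
The model and the theorem are due to \citet{li2026}. We also keep their
argument for impossibility, which is already short. Clipped likelihood
ratios go back to \citet{huber1965}. \citet{saha2024} handle adaptive
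contamination with test supermartingales, and \citet{brandao2020} prove a
Stein lemma against an adversary who adaptively chooses distributions
from a fixed convex set. In the present problem that set changes with the
history, which is why visits to histories must be controlled.

\paragraph{Transition counts.}
Inference from transition counts is classical, as is the fact that a path
enters and leaves each state equally often, up to one
\citep{billingsley1961}. \citet{wolfer2019,wolfer2021} obtain
finite-sample bounds for count-based estimators. The first of these
papers applies martingale concentration to the counts, and both control
visits through the mixing of the chain. \citet{sethi2026} use counts for
sequential tests between classes of ergodic chains. Closest in spirit is
the work of \citet{mannor2005}, who show that the empirical frequencies of
a Markov decision process concentrate exponentially near a polytope under
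every policy. We invoke none of these results.

\paragraph{The two ingredients.}
Lemma~\ref{lem:tail} is the inequality of \citet{hoeffding1963} and
\citet{azuma1967}, with a weaker constant and the usual
exponential-moment proof. Lemma~\ref{lem:visits} adapts the textbook
argument that positivity of an invariant measure spreads along the edges
of an irreducible chain. Our contribution is to choose a test for which
this argument applies directly to the counts of every rejected text.

\section{Preliminaries}
\label{sec:preliminaries}

\subsection{Sources and contamination}

We use the setting and notation of \citet{li2026}. Fix a finite vocabulary
$\mathcal X$ and an order $K\ge1$. A \emph{history} is an element of
$\mathcal S:=\mathcal X^K$. Appending a token $x$ to
$s=(x_1,\ldots,x_K)$ gives the history $T(s,x):=(x_2,\ldots,x_K,x)$.
Starting from a fixed $S_0$, a text $X^n=(X_1,\ldots,X_n)$ determines the
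histories $S_i:=T(S_{i-1},X_i)$. Put
$\mathcal F_i:=\sigma(S_0,X_1,\ldots,X_i)$.

A \emph{kernel} $P$ assigns to each history $s$ a distribution
$P(\cdot\mid s)$ on $\mathcal X$, with masses $p(x\mid s)$. Given a class
$\mathcal P_0$ of human kernels, a machine kernel $P_1$, and
$0\le\epsilon<1$, the hypotheses are
\[
\begin{aligned}
H_0:\quad& X_i\mid\mathcal F_{i-1}\sim P_0(\cdot\mid S_{i-1})
\quad\text{for one fixed }P_0\in\mathcal P_0,\\
H_1:\quad& X_i\mid\mathcal F_{i-1}\sim
(1-\epsilon)P_1(\cdot\mid S_{i-1})+\epsilon B_i(\cdot\mid\mathcal F_{i-1}).
\end{aligned}
\]
The \emph{strategy} $\mathbf B=(B_i)_{i\ge1}$ consists of arbitrary
distributions on $\mathcal X$, each chosen with knowledge of the past.

\begin{assumption}
\label{ass:support}
The set $\mathcal P_0$ is compact and nonempty. At each history $s$, the
distributions $P_1(\cdot\mid s)$ and $P_0(\cdot\mid s)$,
$P_0\in\mathcal P_0$, all have the same support $\mathcal A(s)$.
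\end{assumption}

Call a pair $(s,x)$ \emph{allowed} if $x\in\mathcal A(s)$.

\begin{assumption}
\label{ass:graph}
The edges $s\to T(s,x)$, for allowed pairs $(s,x)$, form a strongly
connected and aperiodic directed graph on $\mathcal S$.
\end{assumption}

\subsection{Error criterion}

Write $P_0^{(n)}$ and $Q_{1,\mathbf B}^{(n)}$ for the laws of $X^n$ under
the two hypotheses. We identify a test with the set
$A_n\subseteq\mathcal X^n$ of texts that it declares human, and call the
other texts \emph{rejected}. Its worst-case errors are
\[
\arb(A_n):=\sup_{P_0\in\mathcal P_0}P_0^{(n)}(A_n^c),
\qquad
\brb(A_n):=\sup_{\mathbf B}Q_{1,\mathbf B}^{(n)}(A_n),
\]
and the robust Stein exponent is
\[
\Erb:=\sup_{\{A_n\}:\,\arb(A_n)\to0}\ \liminf_{n\to\infty}
\frac1n\log\frac1{\brb(A_n)}.
\]

\section{Possibility and impossibility by counting}
\label{sec:boundary}

The boundary is expressed through the separation
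\[
D_0:=\min_{P_0\in\mathcal P_0}\ \max_{(s,x)\text{ allowed}}
\log\frac{p_1(x\mid s)}{p_0(x\mid s)}.
\]
By Assumption~\ref{ass:support}, this is the minimum of a continuous
function on a compact set.

\begin{theorem}[{\citealp[Theorem~3.1]{li2026}}]
\label{thm:boundary}
Let Assumptions~\ref{ass:support} and~\ref{ass:graph} hold, and let
$0\le\epsilon<1$.
\begin{enumerate}
\item When $D_0\le-\log(1-\epsilon)$, all tests at all lengths $n$ satisfy
$\arb(A_n)+\brb(A_n)\ge1$. Hence $\Erb=0$.
\item When $D_0>-\log(1-\epsilon)$, some sequence of tests satisfies
$\arb(A_n^\star)\to0$ and $\brb(A_n^\star)\le e^{-cn}$ for a constant
$c>0$ and all large $n$. Hence $\Erb>0$.
\end{enumerate}
\end{theorem}

To describe our test, define the \emph{floor}
$\ell(x\mid s):=(1-\epsilon)p_1(x\mid s)$ and the counts
\[
N(s):=\sum_{i=1}^n\mathbf 1\{S_{i-1}=s\},
\qquad
N(s,x):=\sum_{i=1}^n\mathbf 1\{S_{i-1}=s,\ X_i=x\}.
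\]
For a tolerance $0<u\le1$, declare the text human if some count falls
short of its floor:
\begin{equation}
A_n(u):=\bigl\{N(s,x)\le\ell(x\mid s)N(s)-un
\text{ for some allowed }(s,x)\bigr\}.
\label{eq:test}
\end{equation}
In part~(2) we take $A_n^\star:=A_n(\tau)$, where $d:=|\mathcal S|$ and
\begin{equation}
\lambda:=\min_{(s,x)\text{ allowed}}\ell(x\mid s),
\qquad
\delta:=(1-\epsilon-e^{-D_0})\lambda,
\qquad
\tau:=\frac{\delta\lambda^d}{2d^2}.
\label{eq:constants}
\end{equation}
The hypothesis of part~(2) says precisely that $\delta>0$, so all three
constants lie in $(0,1]$. Appendix~\ref{app:boundary} proves that
\begin{align}
\brb(A_n(u))&\le d\,|\mathcal X|\,e^{-u^2n/4}
&&\text{for all $n\ge1$ and $0<u\le1$,}
\label{eq:beta}\\
\arb(A_n(\tau))&\le e^{-\tau^2n/4}
&&\text{for all $n\ge1/\tau$.}
\label{eq:alpha}
\end{align}

These bounds give more than the theorem asks. Both errors decay
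exponentially, with explicit constants, and the proof does not use
aperiodicity. Moreover, the test depends on the human class only through
the number $D_0$. If vanishing errors are all that is wanted, even that
number is unnecessary. The test $A_n(n^{-1/4})$ contains $A_n(\tau)$ for
large $n$, so both of its errors vanish by \eqref{eq:beta} and
\eqref{eq:alpha}.

\section{Recovering clipped likelihood-ratio tests}
\label{sec:clipping}

Theorem~\ref{thm:boundary} does not prescribe the form of the test.
However, \citet{li2026} prove it with finitely many clipped likelihood
ratios, and this motivates their study of practical detectors. That such
tests reach the boundary also follows from counting. Nothing in this
section is needed for Theorem~\ref{thm:boundary}.

For $P\in\mathcal P_0$ and an allowed pair, their score is
\[
Z_P(x\mid s):=\log\frac{q_P(x\mid s)}{p(x\mid s)},
\qquad
q_P(x\mid s):=\max\{\ell(x\mid s),\,c_P(s)p(x\mid s)\},
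\]
where $c_P(s)>0$ makes $q_P(\cdot\mid s)$ sum to one on $\mathcal A(s)$.
Such a value exists because the sum is continuous in $c_P(s)$, equals
$1-\epsilon$ near zero, and is at least one at one. On all other pairs,
$Z_P:=+\infty$. Write
$\overline Z_P:=n^{-1}\sum_{i=1}^nZ_P(X_i\mid S_{i-1})$.

\begin{proposition}
\label{prop:clipping}
In the setting of Theorem~\ref{thm:boundary}(2), there is a finite set
$\mathcal R\subseteq\mathcal P_0$ such that both worst-case errors of
$A_n^{\mathrm{clip}}:=\{\min_{P\in\mathcal R}\overline Z_P<2\delta\tau\}$
decay exponentially in $n$.
\end{proposition}

This test has the same form as theirs, with a positive threshold in place
of a negative one. The proof is in Appendix~\ref{app:clipping}.

\section{Conclusion}

The detection boundary rests on two elementary facts. Contaminated machine
text respects the floor $(1-\epsilon)p_1$ up to small fluctuations, and a
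text that respects the floor must visit every history often. Together
they give the full theorem of \citet{li2026} without ergodic theory.

Our constants are crude. The tolerance $\tau$ is exponentially small in
the number of histories, so the bounds neither identify $\Erb$ nor
suggest practical text lengths. We have also not treated the separate
comparison of raw and clipped additive scores in
\citet[Theorem~4.1]{li2026}.

\appendix
\section*{Appendices}

\section{Proofs for Section~\ref{sec:boundary}}
\label{app:boundary}

\subsection{Auxiliary lemmas}

The first lemma is the only probabilistic tool. The second is
deterministic.

\begin{lemma}[Tail bound]
\label{lem:tail}
Let $Y_i$ be $\mathcal F_i$-measurable, with $|Y_i|\le1$ and
$\mathbb E[Y_i\mid\mathcal F_{i-1}]\le0$. Then
$\mathbb P(\sum_{i=1}^nY_i\ge un)\le e^{-u^2n/4}$ for $0<u\le1$.
\end{lemma}

\begin{proof}
Since $e^y\le1+y+y^2$ for $|y|\le1$, we have
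$\mathbb E[e^{uY_i/2}\mid\mathcal F_{i-1}]\le1+u^2/4\le e^{u^2/4}$.
Hence $\mathbb E\exp(\frac u2\sum_{i=1}^nY_i)\le e^{u^2n/4}$. Apply
Markov's inequality at level $e^{u^2n/2}$.
\end{proof}

\begin{lemma}[Rejected texts visit every history]
\label{lem:visits}
In the setting of Theorem~\ref{thm:boundary}(2), let $n\ge1/\tau$. Every
text outside $A_n(\tau)$ satisfies $\delta N(s)\ge2\tau n$ for all
$s\in\mathcal S$.
\end{lemma}

\begin{proof}
Each occurrence of an allowed pair $(s,x)$, except one at the last
position, is followed by a counted visit to $T(s,x)$. For a text outside
$A_n(\tau)$, therefore,
\[
N(T(s,x))\ge N(s,x)-1\ge\lambda N(s)-\tau n-1\ge\lambda N(s)-2\tau n.
\]
Some history has at least $n/d$ visits. By strong connectivity, any $s$
can be reached from it along at most $d-1$ edges. Applying the display to
each edge in turn, and using $\lambda\le1$, gives
\[
N(s)\ge\lambda^dn/d-2(d-1)\tau n.
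\]
Multiply by $\delta$. Since $\delta\lambda^d/d=2d\tau$ and $\delta\le1$,
we get $\delta N(s)\ge2\tau n$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:boundary}}

\begin{proof}[Proof of Theorem~\ref{thm:boundary}(1)]
A kernel $P_0$ attaining $D_0$ satisfies $p_0\ge e^{-D_0}p_1\ge\ell$ at
every pair. If $\epsilon>0$, then $(p_0-\ell)/\epsilon$ is a kernel, and
contaminating with it turns $P_1$ into $P_0$. If $\epsilon=0$, then
$p_0\ge p_1$ forces $P_0=P_1$. In either case some strategy has
$Q_{1,\mathbf B}^{(n)}=P_0^{(n)}$, so
\[
\arb(A_n)+\brb(A_n)\ge P_0^{(n)}(A_n^c)+P_0^{(n)}(A_n)=1.
\]
Thus $\arb(A_n)\to0$ forces $\brb(A_n)\to1$, which gives $\Erb=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:boundary}(2)]
For any pair $(s,x)$ and any $r\in[0,1]$,
\begin{equation}
N(s,x)-rN(s)
=\sum_{i=1}^n\mathbf 1\{S_{i-1}=s\}\bigl(\mathbf 1\{X_i=x\}-r\bigr),
\label{eq:sum}
\end{equation}
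and each summand lies in $[-1,1]$.

\emph{False negatives.}
Take $r=\ell(x\mid s)$. Under every strategy, $x$ follows $s$ with
conditional probability at least $r$, so the summands have nonnegative
conditional means. Apply Lemma~\ref{lem:tail} to their negatives. A union
bound over the at most $d\,|\mathcal X|$ allowed pairs gives
\eqref{eq:beta}.

\emph{False positives.}
Fix $P_0\in\mathcal P_0$ and $n\ge1/\tau$. By the definition of $D_0$,
some allowed pair satisfies
\begin{equation}
p_0(x\mid s)\le e^{-D_0}p_1(x\mid s)
=\ell(x\mid s)-(1-\epsilon-e^{-D_0})p_1(x\mid s)
\le\ell(x\mid s)-\delta.
\label{eq:witness}
\end{equation}
Take this pair and $r=p_0(x\mid s)$. By \eqref{eq:test},
\eqref{eq:witness}, and Lemma~\ref{lem:visits}, every text outside
$A_n(\tau)$ has
\[
N(s,x)-rN(s)\ge\delta N(s)-\tau n\ge\tau n.
\]
Under $P_0$ the summands in \eqref{eq:sum} have conditional mean zero, so
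Lemma~\ref{lem:tail} bounds the probability of this event by
$e^{-\tau^2n/4}$. The bound is the same for every $P_0$, which gives
\eqref{eq:alpha}.

Part~(2) follows with $A_n^\star=A_n(\tau)$ and $c=\tau^2/8$.
\end{proof}

\section{Proofs for Section~\ref{sec:clipping}}
\label{app:clipping}

\begin{proof}[Proof of Proposition~\ref{prop:clipping}]
On allowed pairs, $\lambda\le q_P\le1$, and Assumption~\ref{ass:support}
bounds $p$ away from zero uniformly in $P\in\mathcal P_0$. So
$|Z_P|\le M$ there, for some $M\ge1$. The scores thus form a bounded set
in a finite-dimensional space. Choose a finite
$\mathcal R\subseteq\mathcal P_0$ such that each $Z_P$ is within
$\delta\tau$ of some $Z_R$, $R\in\mathcal R$, on all allowed pairs.

\emph{False positives.}
Under $P\in\mathcal P_0$ only allowed pairs occur, so rejection implies
$\overline Z_P\ge\delta\tau$. Each $q_P(\cdot\mid s)$ sums to one, so
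$\mathbb E_P\,e^{n\overline Z_P}=1$. Markov's inequality gives
$\arb(A_n^{\mathrm{clip}})\le e^{-\delta\tau n}$.

\emph{False negatives.}
Put $u:=\delta\tau/(Md\,|\mathcal X|)\le\tau$ and let $n\ge1/\tau$. By
\eqref{eq:beta}, it suffices to show that every text outside $A_n(u)$ has
$\overline Z_P\ge2\delta\tau$ for all $P\in\mathcal P_0$. We may assume
that the text uses only allowed pairs, since otherwise
$\overline Z_P=+\infty$.

Fix $P$ and $s$, and suppress them in $p,q,\ell,Z$. Let $z$ be the
minimum of $Z$ on $\mathcal A(s)$. Wherever $q(x)>\ell(x)$, the score is
clipped and equals $z$. Hence, with sums over $x\in\mathcal A(s)$,
\[
\sum_x\ell(x)(Z(x)-z)=\sum_xq(x)(Z(x)-z)=\KL(q\|p)-z.
\]
Since $0\le Z(x)-z\le2M$ and $N(s,x)\ge\ell(x)N(s)-un$, it follows that
\begin{equation}
\begin{aligned}
\sum_xN(s,x)Z(x)
&=N(s)z+\sum_xN(s,x)(Z(x)-z)\\
&\ge N(s)\KL(q\|p)-2M|\mathcal X|un.
\end{aligned}
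\label{eq:row}
\end{equation}
Pinsker's inequality \citep[Lemma~2.5]{tsybakov2009} states that
$\KL(q\|p)\ge2(q(E)-p(E))^2$ for every set $E$ of tokens. So the
divergence is nonnegative at every history. At the history that
\eqref{eq:witness} supplies for $P$, it is at least $2\delta^2$, because
$q\ge\ell$. Lemma~\ref{lem:visits} applies since
$A_n(\tau)\subseteq A_n(u)$, and gives $N(s)\ge2\tau n/\delta$ there.
Summing \eqref{eq:row} over $s$ and dividing by $n$ yields
\[
\overline Z_P\ge4\delta\tau-2Md\,|\mathcal X|u=2\delta\tau.\qedhere
\]
\end{proof}

\end{document}
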